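# The exact Taylor order and the size of the region of attraction in data-driven stabilization of general nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor-based data-driven control splits an unknown vector field into a polynomial, estimated from samples, and a remainder known only through a bound $L\|(x,u)\|^\gamma$. This paper determines how large $\gamma$ must be and how large a region of attraction can then be guaranteed. For a smooth plant, both answers are given by one index $\kappa\in\{1,2,\dots,\infty\}$, computed from Lie brackets and a frequency condition. If $\gamma>\kappa$, finitely many suitably placed, accurate samples yield a state feedback with memory that locally achieves $\|(x,u)(t)\|\le C\|x(0)\|^{1/\kappa}e^{-ct}$ for all consistent systems. An exact model cannot improve the exponent. Under a small constraint $\|(x,u)\|\le h$, the largest ball of guaranteed attraction has radius of order $h^\kappa$. If $\gamma<\kappa$ and the remainder may depend on time, no data and no controller guarantee that state and input stay small. For non-integer $\gamma$, we also characterize the full-rank data sets that are informative for stabilization, with an arbitrarily small margin in $L$. The index can be exponential in the state dimension, even for quadratic systems.

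## 1. Introduction

A controller designed from data has to work for every system that the data leave possible. For linear systems, this requirement has led to explicit designs [2] and to necessary and sufficient conditions on the data [3]. For nonlinear systems without known basis functions, Guo, De Persis and Tesi [1] use Taylor's expansion. They estimate the Taylor polynomial from samples near the equilibrium, treat the remainder as a disturbance, and certify a subset of the region of attraction (RoA). The order of the expansion is left to the designer, and in their example the high-order design certifies a smaller region than the first-order one. This raises the question of what a higher order can achieve, and which order a given plant needs.

*Related works.* Polynomial approximation, nonlinearity cancellation, kernel and Koopman methods are surveyed in [4]. Recent contributions include a Koopman set-membership design [5] and sample bounds for Lyapunov decrease over a finite horizon [6]. The stability conditions in this literature are sufficient ones. Those that rest on one Lyapunov function for an open set of Taylor coefficients require a stabilizable linearization, whatever the order (Remark 2). Controllers with memory can be stronger: one of them stabilizes any compact set of stabilizable discrete-time linear systems, while static feedback may fail [7].

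Plants with an unstabilizable linearization have been studied mainly with a known model [8, 9]. Quadratic terms as a source of controllability, or an obstruction to it, are treated in [10, 11], and [12] surveys the small-time theory. Stabilizers robust to unmodelled dynamics are available for plants known to be driftless [13]. To our knowledge, the Taylor order needed for stabilization under coefficient uncertainty has not been determined.

*Contributions.* We introduce an index $\kappa$ and prove three results.

1. Near a polynomial of index at most $k$, one controller handles all small coefficient errors and all remainders with a given bound of order above $k$. Its overshoot exponent is $1/k$ (Theorem 1).
2. For non-integer $\gamma$, a full-rank data set is informative with a margin if and only if every consistent Taylor polynomial has index below $\gamma$ (Theorem 2).
3. For a smooth plant, $\kappa$ is the threshold in $\gamma$ for the existence of informative data. It is also the exact exponent of the guaranteed RoA, and $1/\kappa$ is the best overshoot exponent compatible with exponential decay (Theorem 3).

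The controller measures the state exactly and has memory. Stability refers to both state and input. The negative results allow time-dependent remainders, as discussed in Remarks 1 and 3.

The proofs borrow several ideas. These are weighted coordinates [14], Coron's return method [15], the use of rotation to overcome one-sided effects [16, 17], recursive concatenation of pulses [18], and the selection of maximal determinants [19]. Bounding the mistakes of consistent models follows [20, 21], and the final switching logic follows [22].

Section 2 formulates the problem and defines the index. Section 3 designs the controller. Section 4 establishes the sharp order and RoA, Section 5 gives examples, and Section 6 concludes. Technical lemmas are proved in the appendices.

*Notation.* We write $\zeta=(x,u)$. The Euclidean norm is $\|\cdot\|$ and the imaginary unit is $\mathrm i$. The letters $c,C$ denote positive constants that may change between occurrences.

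| Symbol | Meaning |
|---|---|
| $\mathcal P_r$ | polynomial maps $\mathbb R^{n+m}\to\mathbb R^n$ of degree at most $r$ that vanish at $0$ |
| $\Sigma(L)$, $\mathcal I(L)$ | systems, and Taylor polynomials, consistent with the data |
| $V_k$ | span at $0$ of the brackets of weight at most $k$ |
| $\kappa$ | stabilization index |
| $\varrho(h)$ | guaranteed radius of attraction under $\Vert\zeta\Vert\le h$ |

## 2. Problem Formulation and Preliminaries

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0,0)=0.$$

**Assumption 1.** Numbers $\gamma>1$ and $L>0$, and a bounded open ball $\mathbb D$ centered at $0$, are known. With $r$ the largest integer strictly below $\gamma$, some unknown $P^*\in\mathcal P_r$ satisfies
$$\|f(\zeta)-P^*(\zeta)\|\le L\|\zeta\|^\gamma\qquad\forall\zeta\in\mathbb D .$$

The derivative bounds in [1] give such estimates with an integer $\gamma$. Hölder bounds give the other values.

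The data are distinct nonzero points $\zeta_1,\dots,\zeta_T\in\mathbb D$ and measurements $\dot x_i$ with $\|\dot x_i-f(\zeta_i)\|\le\sigma$, where $\sigma\ge0$ is known. Let $\Sigma(L)$ be the set of continuous maps $g(t,\zeta)$, locally Lipschitz in $\zeta\in\mathbb D$, such that for some $P\in\mathcal P_r$ and all $t,\zeta,i$,
$$\|g(t,\zeta)-P(\zeta)\|\le L\|\zeta\|^\gamma,\qquad \|\dot x_i-g(t,\zeta_i)\|\le\sigma. \tag{1}$$
The polynomial $P$ then lies in the closed convex set
$$\mathcal I(L)=\{P\in\mathcal P_r:\ \|\dot x_i-P(\zeta_i)\|\le L\|\zeta_i\|^\gamma+\sigma,\ i=1,\dots,T\}.$$
The data have *full rank* if no nonzero element of $\mathcal P_r$ vanishes at all $\zeta_i$. In that case $\mathcal I(L)$ is compact.

**Definition 1.** A *controller* is any rule that determines $u(t)$ from $x|_{[0,t]}$. The data are *informative for $L$* if one controller, one $\delta>0$ and one class-$\mathcal{KL}$ function $\omega$ give
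$$\|\zeta(t)\|\le\omega(\|x(0)\|,t)\qquad\forall t\ge0$$
for all $g\in\Sigma(L)$ and $\|x(0)\|\le\delta$. A system is *unstabilizable* if, for some $h>0$, there are initial states arbitrarily close to $0$ from which no measurable input keeps $\|\zeta(t)\|\le h$ for all $t\ge0$.

Let $\varrho(h)$ be the supremum of the radii $\delta$ for which one controller achieves $x(t)\to0$ and $\|\zeta(t)\|\le h$, for all $g\in\Sigma(L)$ and $\|x(0)\|\le\delta$.

**Problem 1** (*Taylor order and RoA*). Determine which data are informative, for which $\gamma$ informative data exist, and how $\varrho(h)$ depends on $h$.

**Remark 1** (*On the remainder*). The set $\Sigma(L)$ expresses that the remainder is known only through its size. Guarantees that use just a pointwise bound, as those in [1] and [4, Section 5.1] do, automatically cover time-dependent remainders. ∎

### 2.1. The stabilization index

Let $F(x,u)$ be smooth with $F(0)=0$ and linear part $Ax+Bu$. Give the vector field
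$$X_\beta=\partial_u^\beta F(\cdot,0)/\beta!,\qquad\beta\in\mathbb N^m,$$
the weight $|\beta|$. The weight of an iterated Lie bracket of these fields is the sum of the weights of its entries. Let $V_k$ be the span of the values at $0$ of the brackets of weight at most $k$, including the fields themselves. The drift $X_0$ has weight zero, so $AV_k\subseteq V_k$, and $V_1$ is the controllable subspace of $(A,B)$.

For $p\in\mathbb R^n$, write the quadratic part of $p^\top F$ as $\zeta^\top Q_p\zeta$ with $Q_p$ symmetric. Consider two conditions.

**(H$_k$)** No nonzero $p\in\mathbb C^n$ satisfies $p^\top V_k=0$ and $p^\top A=\lambda p^\top$ with $\operatorname{Re}\lambda\ge0$.

**(Q)** For every real $\lambda\ge0$ and nonzero $p\in\mathbb R^n$ with $p^\top[A-\lambda I\ \ B]=0$, there are $v\in\mathbb C^m$ and $s\notin\operatorname{spec}A$ such that
$$\operatorname{Re}s=\lambda/2,\qquad \hat\zeta^*Q_p\hat\zeta<0,\qquad\text{where }\hat\zeta=\big((sI-A)^{-1}Bv,\ v\big).$$

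**Definition 2** (*Stabilization index*). If (Q) holds, $\kappa(F)$ is the least $k\ge1$ for which (H$_k$) holds. If (Q) fails or there is no such $k$, then $\kappa(F)=\infty$.

Condition (H$_1$) is the Hautus test, and it makes (Q) vacuous. Hence $\kappa=1$ exactly when the linearization is stabilizable.

The next lemma is a version of the adapted charts of [14]. It is proved in Appendix A.

**Lemma 1.** Let $j\ge1$.

(i) There are smooth coordinates $\theta_1,\dots,\theta_n$ centered at $0$, with weights $w_l\in\{1,\dots,j+1\}$, having two properties. For $i\le j$, the vectors $\partial/\partial\theta_l|_0$ with $w_l\le i$ span $V_i$. If the inputs have weight one, the Taylor series of $\dot\theta_l$ in $(\theta,u)$ contains only monomials of weight at least $w_l$.

(ii) The space $V_j$ is unchanged by a linear feedback $u\mapsto u+Kx$, and by changes to $F$ of order above $j$.

Thus the property $\kappa\le j$ depends only on the Taylor polynomial of degree $j$. The index is also invariant under linear feedback. For (Q), this holds because the vectors $\hat\zeta$ are the solutions of $s\hat x=A\hat x+B\hat u$, and a strict inequality allows $s$ to avoid any finite set.

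### 2.2. Three classical results

**Lemma 2.**

(i) (*Strict Kalman–Yakubovich–Popov lemma* [23].) Let $A$ have no eigenvalue on the imaginary axis, let $M=M^\top$, and put $Z(\omega)=\begin{bmatrix}(\mathrm i\omega I-A)^{-1}B\\ I\end{bmatrix}$. If $Z^*MZ\succ0$ for all $\omega\in\mathbb R\cup\{\infty\}$, then $\zeta^\top M\zeta+2x^\top S(Ax+Bu)$ is positive definite for some $S=S^\top$. Controllability is not required.

(ii) (*Pólya* [24].) If a real polynomial $\pi(X)$ is positive on $[0,\infty)$, then all coefficients of $(1+X)^M\pi(X)$ are positive for large $M$.

(iii) (*Noetherian property* [25].) Every increasing chain of ideals in the ring of germs of real-analytic functions at a point is eventually constant.

## 3. Data-driven controller design

Fix $k\ge1$ and $P_0\in\mathcal P_k$ with $\kappa(P_0)\le k$. After a linear feedback, we may assume that all controllable eigenvalues of its linear part $(A_0,B_0)$ have negative real part. Let $E^-$ be the stable subspace of $A_0$. Condition (H$_k$) says that
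$$V_k+E^-=\mathbb R^n. \tag{2}$$
The statements below hold for models $P\in\mathcal P_k$ sufficiently close to $P_0$, and for sufficiently small states and scales $\rho>0$. All constants are uniform in these quantities.

### 3.1. Steering a polynomial model

Split the spectrum of $A_0$ into its negative real, nonnegative real and non-real parts. The splitting continues smoothly to $P$ near $P_0$. It gives coordinates $(y,\xi,z)$ in which the linear drift is $\operatorname{diag}(A_y,A_\xi,A_z)$.

At $P_0$, no eigenvalue of $A_z$ is a sum of eigenvalues of $A_y$ and $A_\xi$, and no eigenvalue of $A_\xi$ is a sum of eigenvalues of $A_y$. The homological equations of normal form theory are therefore solvable up to degree $k$, smoothly in $P$. Subtracting a polynomial in $(y,\xi)$ from $z$, and one in $y$ from $\xi$, we obtain for $u=0$
$$\dot z=A_zz+O(\|x\|\|z\|+\|x\|^{k+1}),\qquad \dot\nu=A_\nu\nu+O(\|x\|\|\nu\|+\|x\|^{k+1}). \tag{3}$$
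Here $\nu=\nu_P(x)=(\xi,z)$ and $A_\nu=\operatorname{diag}(A_\xi,A_z)$. Thus $\nu_P$ measures the distance to an almost invariant manifold on which the unforced state decays.

Inputs of size $\rho$ can move an error of size $\rho^k$ into the stable subspace.

**Lemma 3** (*Correction*). There are $\tau_c,c,C>0$ such that each $x$ admits an input $v^*$ on $[0,\tau_c]$, bounded by $C\rho$, with the following property. For every $\|e\|\le c\rho^k$ there are an input $v$ bounded by $C\rho$ and a vector $e'\in E^-$ with $\|e'\|\le C\|e\|$, such that $v$ steers $x+e$ to the point to which $v^*$ steers $x+e'$.

Any excursion from the manifold can be undone with an input of comparable size.

**Lemma 4** (*Return*). For every $\tau>0$ there are $\tau'$ and $C$ with the following property. If $\|x(0)\|\le\rho$ and $\nu_P(x(0))=0$, then every input on $[0,\tau]$ bounded by $\rho$ has an extension to $[0,\tau']$, bounded by $C\rho$, for which $\|\nu_P(x(\tau'))\|\le C\rho^{k+1}$.

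Two models that agree along one unforced arc also agree there about the manifold.

**Lemma 5** (*Comparison*). There is $C_*\ge1$ with the following property. Let $P,P'$ be near $P_0$. If their unforced trajectories ending at $x$ differ by at most $\delta$ during the preceding unit of time, then
$$\|\nu_{P'}(x)\|\le C_*\big(\|\nu_P(x)\|+\delta+\|x\|^{k+1}\big).$$

Lemmas 3–5 are proved in Appendices B–D.

**Proposition 1.** For all $\tau\ge0$, $M\ge1$ and $\varepsilon>0$ there are $\tau'>\tau+1$ and $M'\ge M$ with the following property. Suppose
$$\|x(0)\|\le M\rho,\qquad\|\nu_P(x(0))\|\le M\rho^k .$$
Then every input on $[0,\tau]$ bounded by $M\rho$ has an extension to $[0,\tau']$ that is bounded by $M'\rho$, vanishes on $[\tau'-1,\tau']$, and gives, for the model $P$,
$$\|x(\tau')\|\le\varepsilon\rho,\qquad\|\nu_P(x(\tau'))\|\le\varepsilon\rho^k .$$

*Proof.* Choose $\bar x(0)$ with $\nu_P(\bar x(0))=0$ within $O(\rho^k)$ of $x(0)$, and apply the given input to both states. Then $e=x(\tau)-\bar x(\tau)=O(\rho^k)$. Apply Lemma 3 at $\bar x(\tau)$, with $\rho$ replaced by a large constant multiple, to obtain $v^*$, $v$ and $e'=O(\rho^k)$.

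Continue the trajectory $\bar x$ with $v^*$, then with the extension from Lemma 4, and then with zero input for a time $\tau_w>1$. Call the final time $\tau'$. By (3),
$$\nu_P(\bar x(\tau'))=O(\rho^{k+1}),\qquad\|\bar x(\tau')\|\le C\|e^{A_y\tau_w}\|\rho+O(\rho^2),$$
where $C$ does not depend on $\tau_w$.

Continue $x$ with the same input, except that $v$ replaces $v^*$. By Lemma 3, with $A$ the state matrix of $P$,
$$x(\tau')-\bar x(\tau')=e^{A(\tau'-\tau)}e'+O(\rho^{k+1}).$$
At $P_0$, both $e^{A_y\tau_w}$ and $e^{A(\tau'-\tau)}|_{E^-}$ tend to zero as $\tau_w\to\infty$. Choose $\tau_w$ large, then the neighborhood of $P_0$ small, and then $\rho$ small. ∎

### 3.2. Data-driven stabilizer design

Data leave a fixed error in the linear coefficients. For small $\rho$, its effect exceeds the term of size $\rho^k$ on which the steering relies, if $k>1$. The controller therefore tests its model while it runs. Proposition 1 accepts an arbitrary past input, so a wrong model costs only a constant factor in amplitude.

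**Theorem 1.** Let $P_0\in\mathcal P_k$ with $\kappa(P_0)\le k$, and let $\gamma>k$ and $L>0$. There are a neighborhood $\mathcal U\subset\mathcal P_k$ of $P_0$, a controller and constants $\delta,c,C>0$ such that
$$\|\zeta(t)\|\le C\|x(0)\|^{1/k}e^{-ct}\qquad\forall t\ge0,\ \|x(0)\|\le\delta, \tag{4}$$
for every system $g$ that satisfies $\|g(t,\zeta)-P(\zeta)\|\le L\|\zeta\|^\gamma$ on $\mathbb D$ for some $P\in\mathcal U$.

*Proof.* Fix $k<a<b<\gamma$, and put $\vartheta=(b-a)/2$ and $D=\dim\mathcal P_k$. Fix an integer $J>D(1+a/\vartheta)$, and let $\varepsilon=2^{-k-2}/C_*$. Starting from $(\tau_0,M_0)=(0,2)$, let $(\tau_i,M_i)$ be given by Proposition 1 applied to $(\tau_{i-1},M_{i-1},\varepsilon)$, for $i=1,\dots,J$. Let $\mathcal U$ be a ball of diameter at most one on which these $J$ applications and Lemma 5 are valid.

The controller works in stages. In a stage that starts at $t_0$, the *residual* of a model $P$ is
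$$e_P(t)=x(t)-x(t_0)-\int_{t_0}^tP(\zeta(t'))\,dt' .$$

> **Algorithm 1** (*One stage, with starting time $t_0$ and scale $\rho$*)
>
> 1. Set $\mathcal S=\{P\in\mathcal U:\|\nu_P(x(t_0))\|\le\rho^k\}$ and $i=1$.
> 2. Pick any $P_i\in\mathcal S$. Integrate it backward from the current state to time $t_0$, under the recorded input. On $[t_0+\tau_{i-1},t_0+\tau_i]$, apply the extension of that input given by Proposition 1.
> 3. If $\|e_{P_i}\|\le\rho^a$ on $[t_0,t_0+\tau_i]$, start a new stage with scale $\rho/2$.
> 4. Otherwise delete from $\mathcal S$ every model whose residual has exceeded $\rho^b$ in this stage, increase $i$, and go to step 2.

Let $\bar P\in\mathcal U$ be the polynomial of the actual system $g$. We show that a stage that starts with
$$\|x(t_0)\|\le\rho,\qquad\|\nu_{\bar P}(x(t_0))\|\le\rho^k \tag{5}$$
ends within $J$ attempts, and that (5) then holds with $\rho/2$.

*The first $J$ attempts are well defined.* During them the input is at most $M_J\rho$, so $\zeta=O(\rho)$ by Gronwall's inequality. Hence $\|e_{\bar P}\|\le C\rho^\gamma\le\rho^b$, and $\bar P$ stays in $\mathcal S$. The backward integration in step 2 ends within $O(\rho^b)$ of $x(t_0)$. The hypotheses of Proposition 1 therefore hold.

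*One of them passes step 3.* Suppose all $J$ fail. For each $i$, choose a time $t_i$ and a unit vector $p_i$ with $p_i^\top e_{P_i}(t_i)>\rho^a$. Identify $\mathcal P_k$ with $\mathbb R^D$, put $\Delta_i=\bar P-P_i$, and define $\ell_i\in\mathbb R^D$ by
$$\ell_i^\top\Delta=2\rho^{-a}p_i^\top\int_{t_0}^{t_i}\Delta(\zeta(t))\,dt .$$
Since $e_{P_j}-e_{\bar P}=\int\Delta_j(\zeta)\,dt$, for small $\rho$ we have
$$\|\ell_i\|\le\rho^{-a},\qquad\ell_i^\top\Delta_i\ge1,\qquad|\ell_i^\top\Delta_j|\le4\rho^{b-a}\le\rho^\vartheta\quad(i<j).$$
Let $\Lambda_j=\rho^{2\vartheta}I+\sum_{i<j}\ell_i\ell_i^\top$. Then $\Delta_j^\top\Lambda_j\Delta_j\le j\rho^{2\vartheta}$. By the Cauchy–Schwarz inequality,
$$\frac{\det\Lambda_{j+1}}{\det\Lambda_j}=1+\ell_j^\top\Lambda_j^{-1}\ell_j\ge\frac1{j\rho^{2\vartheta}} .$$
It follows that
$$\rho^{2\vartheta(D-J)}/J!\le\det\Lambda_{J+1}\le(J+1)^D\rho^{-2aD}.$$
By the choice of $J$, this is false for small $\rho$.

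*Condition (5) is restored.* If attempt $i$ passes, the actual and planned trajectories differ by $O(\rho^a)$. The final state $x$ thus satisfies $\|x\|\le2\varepsilon\rho\le\rho/2$ and $\|\nu_{P_i}(x)\|\le2\varepsilon\rho^k$. During the last unit of time the input is zero, and both $P_i$ and $\bar P$ have residuals at most $\rho^a$. Their unforced trajectories ending at $x$ therefore differ by $O(\rho^a)$. Lemma 5 gives
$$\|\nu_{\bar P}(x)\|\le2C_*\varepsilon\rho^k+o(\rho^k)\le(\rho/2)^k .$$

If $x(0)=0$, use $u=0$. Otherwise start with $\rho=(C\|x(0)\|)^{1/k}$, where $C$ is large enough that (5) holds for all of $\mathcal U$. Each stage lasts between $1$ and $\tau_J$ units of time, keeps $\zeta=O(\rho)$, and halves $\rho$. This proves (4). ∎

**Remark 2** (*Common Lyapunov functions*). Suppose a continuous static feedback vanishing at $0$ makes one positive definite $C^1$ function strictly decrease on a fixed punctured neighborhood of $0$, for all $P$ near $P_0$. At any small $\zeta$, the nonlinear terms of $P_0$ can be cancelled by a change of size $O(\|\zeta\|)$ in its linear coefficients. The function then also decreases along the linearization, so $\kappa(P_0)=1$. Such certificates cannot reach the plants with $\kappa\ge2$ that Theorem 1 covers. ∎

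## 4. Taylor order and region of attraction

### 4.1. Obstructions

**Lemma 6.** Let $F$ be smooth with $F(0)=0$, and let $j\ge1$. Below, $E$ denotes a smooth map defined near $0$ with $E(0)=0$.

(i) If $\kappa(F)>j$ and $j<q<j+1$, there are $E$ and a continuous periodic $d(t)$ such that
$$F(\zeta)+\eta\big(E(\zeta)+\|u\|^qd(t)\big) \tag{6}$$
is unstabilizable for all small $\eta>0$.

(ii) If (H$_j$) fails, there are $E$ and $d_0\ne0$ with the following property. For each small $\eta>0$ there is $C$ such that, for small $h$, every trajectory of $F+\eta E$ with $x(0)=\epsilon d_0$, $\epsilon>0$, and $\|\zeta\|\le h$ on $[0,\infty)$ has $\epsilon\le Ch^{j+1}$.

(iii) If (H$_j$) fails and $c>0$ is fixed, the conclusion of (ii) also holds for trajectories of $F$ itself that satisfy $\|\zeta(t)\|\le he^{-ct}$.

The proof is in Appendix E. Finite data cannot exclude these perturbations.

**Lemma 7.** Let $L_0<L$ and $P\in\mathcal I(L_0)$, and let $F$ be smooth with $\|F-P\|\le L_0\|\zeta\|^\gamma$ near $0$. Let $E$ be as above, $d$ bounded and continuous, and $q\ge\gamma$. For small $\eta$, some system in $\Sigma(L)$ coincides with (6) near $0$.

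*Proof.* Let $P'$ be $P$ plus $\eta$ times the Taylor polynomial of degree $r$ of $E$. For small $\eta$, we have $P'\in\mathcal I(L)$. Also, the difference $R_0$ between (6) and $P'$ is at most $(L_0+C\eta)\|\zeta\|^\gamma\le L\|\zeta\|^\gamma$ near $0$.

Choose vectors $R_i$ with $\|R_i\|\le L\|\zeta_i\|^\gamma$ and $\|\dot x_i-P'(\zeta_i)-R_i\|\le\sigma$. Take smooth cutoffs $0\le\phi_i\le1$ with small disjoint supports, equal to one near $0$ for $i=0$ and near $\zeta_i$ for $i\ge1$. Then
$$g=P'+\phi_0R_0+\sum_{i=1}^T\phi_i\,(\|\zeta\|/\|\zeta_i\|)^\gamma R_i$$
satisfies (1). ∎

### 4.2. Informative data sets

**Theorem 2.** Let Assumption 1 hold and let the data have full rank. If $\gamma$ is not an integer, the following are equivalent.

(a) $\kappa(P)\le r$ for every $P\in\mathcal I(L)$.

(b) The data are informative for some $L'>L$.

(c) For some $L'>L$, the set $\Sigma(L')$ contains no unstabilizable system.

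If $\gamma=r+1$, then (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c) implies $\kappa(P)\le r+1$ on $\mathcal I(L)$. Under (a), the bound in Definition 1 can be taken as $C\|x(0)\|^\alpha e^{-ct}$ for some $\alpha>0$.

*Proof.* Assume (a). Apply Theorem 1 at each point of $\mathcal I(L)$, with $k=r$ and the constant $L+1$. Finitely many of the resulting open neighborhoods cover $\mathcal I(L)$. The compact sets $\mathcal I(L')$ decrease to $\mathcal I(L)$ as $L'\downarrow L$, so the same neighborhoods cover $\mathcal I(L')$ for some $L'\in(L,L+1)$.

Take common constants in (4), with $C\ge1$, and try the controllers in turn. Start the $j$th at time $t_j$, and saturate its input at the envelope $C\|x(t_j)\|^{1/r}e^{-c(t-t_j)}$. If its algorithm cannot proceed, let it output zero. Switch to the next controller when $\|x\|$ reaches twice the envelope.

A controller whose neighborhood contains the actual polynomial is never saturated or abandoned. By induction on $j$, for small $x(0)$,
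$$\|\zeta(t)\|\le C_j\big(\|x(0)\|e^{-ct}\big)^{r^{-j}}$$
while the $j$th controller runs. In particular, every restart occurs within the range of (4). This gives (b) with the stated bound.

Clearly (b) implies (c). Finally, suppose that $\kappa(P)>\gamma$ for some $P\in\mathcal I(L)$. Apply Lemma 6(i) with $F=P$, $j=\lfloor\gamma\rfloor$ and $q\in(\gamma,j+1)$. By Lemma 7, every $\Sigma(L')$ with $L'>L$ contains an unstabilizable system. Thus (c) implies $\kappa\le\lfloor\gamma\rfloor$ on $\mathcal I(L)$. ∎

For $\gamma=2$, the first-order setting of [1], the three statements are also equivalent, because a linear map has index $1$ or $\infty$.

### 4.3. The sharp order and radius

**Theorem 3.** Let $f$ be smooth, let $\kappa=\kappa(f)$, and let Assumption 1 hold with some constant $L_0<L$ in place of $L$.

(i) If $\gamma<\kappa$, no data set is informative for $L$, even with $\sigma=0$.

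(ii) If $\gamma>\kappa$, there are $T=\binom{n+m+r}{r}-1$ sample points and a noise level $\sigma>0$ such that, for every noise realization, one controller achieves
$$\|\zeta(t)\|\le C\|x(0)\|^{1/\kappa}e^{-ct}$$
for all $g\in\Sigma(L)$ and all $x(0)$ in a fixed neighborhood of $0$.

(iii) For the data in (ii) and all small $h$,
$$ch^\kappa\le\varrho(h)\le Ch^\kappa .$$
When $\gamma>\kappa$, an upper bound of this form holds for every data set.

(iv) If $\kappa<\infty$ and $\alpha>1/\kappa$, no choice of inputs for $f$ itself achieves $\|\zeta(t)\|\le C\|x(0)\|^\alpha e^{-ct}$ for all small $x(0)$.

*Proof.* Every data set has $P^*\in\mathcal I(L_0)$. Part (i) follows from Lemmas 6(i) and 7 with $F=f$, $j=\lfloor\gamma\rfloor$ and $q\in(\gamma,j+1)$.

For (ii), choose $T$ points $\bar\zeta_i$ whose values determine the elements of $\mathcal P_r$. Put $\zeta_i=\epsilon\bar\zeta_i$ and $\sigma=\epsilon^\gamma$. Every $P\in\mathcal I(L)$ satisfies $(P-P^*)(\epsilon\bar\zeta_i)=O(\epsilon^\gamma)$. Its coefficients of degree $l\le r$ therefore differ from those of $P^*$ by $O(\epsilon^{\gamma-l})$.

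Apply Theorem 1 with $k=\kappa$ to the Taylor polynomial of degree $\kappa$ of $f$. Use the exponent $\min\{\gamma,\kappa+1\}$ and a constant large enough to absorb the remainder and the terms of degree above $\kappa$. For small $\epsilon$, the truncations of all $P\in\mathcal I(L)$ lie in $\mathcal U$. This proves (ii) and the lower bound in (iii).

If $\kappa=1$, the remaining claims follow from $\|\zeta(0)\|\ge\|x(0)\|$. Otherwise (H$_{\kappa-1}$) fails. Lemma 6(ii), together with Lemma 7 for $d=0$, gives the upper bound in (iii). The estimate in (iv) and Lemma 6(iii) would give $\epsilon\le C\epsilon^{\alpha\kappa}$ for all small $\epsilon$, which is impossible. ∎

**Remark 3** (*Time dependence*). Time dependence is used only in Lemma 6(i), and only when the mode missed by $V_j$ is non-real. Parts (iii) and (iv) of Theorem 3 do not use it. Appendix E also gives a time-invariant version of the obstruction, with a discontinuous remainder. For non-real modes, we do not determine the threshold under remainders that are both time-invariant and continuous. ∎

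## 5. Examples

### 5.1. Orders one and two

The inverted pendulum of [1] has a controllable linearization, so $\kappa=1$. A higher order cannot change the exponent of $\varrho(h)$.

Consider the unicycle
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2 .$$
Here $A=0$, $V_1\ne\mathbb R^3$ and $V_2=\mathbb R^3$. For $p=\pm e_2$, the form in (Q) is $\pm\operatorname{Re}(\bar v_1v_2/s)$, which takes both signs. Hence $\kappa=2$. A second-order expansion with a cubic remainder bound suffices, without the prior knowledge that the plant is driftless.

### 5.2. High orders

Let $u\in\mathbb R$ and $z_1,\dots,z_d\in\mathbb C$, so that $n=2d$, and consider
$$\dot z_1=(1+\mathrm i)z_1+u^2,\qquad\dot z_l=(1+\mathrm i)z_l+z_{l-1}^2,\quad l=2,\dots,d .$$
There is no real eigenvalue, so (Q) holds. Giving $z_l$ the weight $2^l$ shows that brackets of weight below $2^d$ have no $z_d$-component at $0$.

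Let $e_l$ be the constant field along $\operatorname{Re}z_l$. Then $e_1=X_2$ and $[e_l,[e_l,X_0]]=2e_{l+1}$. Invariance under $A$ gives $V_{2^d}=\mathbb R^n$. Thus $\kappa=2^{n/2}$, although the plant is quadratic. Similarly, $\dot z=(1+\mathrm i)z+u^k$ has index $k$, so every finite index occurs.

### 5.3. No order suffices

The system $\dot x_1=u$, $\dot x_2=x_2-x_1^3$ has a continuous stabilizing feedback when its model is known [8]. For $p=e_2$ we have $Q_p=0$, so $\kappa=\infty$. By Theorem 3(i), no data are informative at any order.

## 6. Conclusion

For smooth plants whose remainder is known only through a bound, one index gives the threshold order for data-driven stabilization, the exponent of the guaranteed RoA, and the optimal overshoot exponent. Above the threshold, accurate finite data match an exact model in the overshoot exponent. The borderline $\gamma=\kappa$ and the case in Remark 3 remain open. The controller establishes what is achievable, but its constants have not been optimized, and a tractable synthesis for $\kappa\ge2$ is a natural next step.

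## Appendix A. Proof of Lemma 1

Choose brackets $Y_l$ of weights $w_l\le j$ such that, for each $i\le j$, those with $w_l\le i$ give a basis of $V_i$ at $0$. Complete them to a basis of $\mathbb R^n$ by constant fields, with weight $j+1$. Define the coordinates by $x=e^{\theta_nY_n}\circ\dots\circ e^{\theta_1Y_1}(0)$. Then, for every smooth $\varphi$,
$$\partial_\theta^\alpha\varphi(0)=(Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}\varphi)(0).$$

We claim that, for brackets $Z_1,\dots,Z_N$ of total weight $i\le j$, the functional $\varphi\mapsto(Z_1\cdots Z_N\varphi)(0)$ is a combination of the $\partial_\theta^\alpha|_0$ with $w\cdot\alpha\le i$.

Use induction on $N$. Exchanging adjacent factors changes the product by a shorter product of the same weight, so the order of the factors is immaterial. Write each factor as a combination of the $Y_l$ of no larger weight, plus a combination of brackets of no larger weight that vanishes at $0$. A term with a factor of the second kind vanishes once that factor is moved to the left. The other terms can be put in the order $Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}$. This proves the claim.

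If $w\cdot\alpha+|\beta|<w_l$, the claim gives $\partial_\theta^\alpha(X_\beta\theta_l)(0)=0$. This is (i).

Both modifications in (ii) preserve the weight property of $\dot\theta_l$ in these coordinates. A bracket of weight $i$ of the modified system therefore lowers the weight of a monomial by at most $i$. If $i\le j$, its value at $0$ has no component of weight $j+1$. So the new $V_j$ is contained in the old one, and equality follows by symmetry. ∎

## Appendix B. Proof of Lemma 3

For a partition of an interval $[0,\tau]$, let $\Psi(x,v)$ be the endpoint from $x$ under the step input with values $v=(v_1,\dots,v_M)$. Put $G=(D_x\Psi)^{-1}D_v\Psi$. Appending further steps does not change the existing columns of $G$.

*Step 1: a partition that detects $V_k$.* Take $P=P_0$. The vectors $p$ with $p^\top G(0,v)=O(\|v\|^k)$ form a subspace, which can only shrink when the partition is refined or prolonged. Fix a partition for which its dimension is minimal. A vector $p$ in this subspace then has the same property for every partition.

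Put $F_i=P_0(\cdot,v_i)$. Differentiating the columns of $G(0,v)$ that belong to $v_M$ once in each step length, at zero lengths, gives
$$\big(\operatorname{ad}_{F_1}\cdots\operatorname{ad}_{F_{M-1}}\partial_uP_0(\cdot,v_M)\big)(0).$$
The coefficients of degree below $k$ in $v$ include nonzero multiples of all values $(\operatorname{ad}_{X_{\beta_1}}\cdots\operatorname{ad}_{X_{\beta_{M-1}}}X_{\beta_M})(0)$ of weight at most $k$ with $\beta_M\ne0$. By the Jacobi identity, these values span $V_k$ as $M$ varies. Hence, for the fixed partition,
$$p^\top V_k\ne0\ \Longrightarrow\ p^\top G(0,\cdot)\text{ has a nonzero Taylor coefficient of degree below }k. \tag{7}$$

*Step 2: a uniform lower bound.* By (2), there is $c_0>0$ such that every unit vector has an orthogonal projection of norm at least $2c_0$ on $V_k$ or on $E^-$. Let $\mathcal C$ be the compact set of unit vectors whose projection on $V_k$ has norm at least $c_0$. If $\mathcal C$ is empty, (9) below is vacuous.

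Let $\Psi_N,G_N$ correspond to $N$ copies of the partition, for a general $P$. Let $\hat G_N$ be the Taylor polynomial of degree $k-1$ of $G_N$ in $v$. For $\eta$ in the unit cube, set
$$\mathcal M_N=[\rho^kI\ \ \hat G_N(x,\rho\eta)],\qquad\Gamma_N=\mathcal M_N\mathcal M_N^\top,\qquad m_N=\max_\eta\det\Gamma_N .$$
The $n\times n$ minors of $\mathcal M_N$ are polynomials in $\eta$. Their coefficients are analytic in $(P,x,\rho)$ near $(P_0,0,0)$, and they generate ideals that increase with $N$. By Lemma 2(iii), the ideals for some $N\ge1$ and $N+1$ coincide. By the Cauchy–Binet formula, $m_N$ is comparable to the sum of the squared coefficients. Therefore
$$m_{N+1}\le Cm_N. \tag{8}$$

The polynomial $\det\Gamma_N$ has bounded degree, so its gradient on the cube is at most $Cm_N$. The cube thus contains a ball $\mathcal B$ of fixed radius on which $\det\Gamma_N\ge m_N/2$.

Fix $\eta\in\mathcal B$ and $p\in\mathcal C$. The columns added by copy $N+1$, with values $\rho\eta'$, are
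$$(D_x\Psi_N)^{-1}G(\Psi_N,\rho\eta').$$
As $(P,x,\rho)\to(P_0,0,0)$, we have $\Psi_N\to0$ and $D_x\Psi_N\to e^{N\tau A_0}$, which preserves $V_k$. By (7), compactness of $\mathcal C$ and equivalence of norms on polynomials, some $\eta'$ in the cube makes $p^\top$ times these columns have norm at least $c\rho^{k-1}$. Truncation changes them by $O(\rho^k)$, so the added columns $W$ of $\mathcal M_{N+1}$ obey the same kind of bound. By the Cauchy–Schwarz inequality,
$$m_{N+1}\ge\det(\Gamma_N+WW^\top)\ge\det\Gamma_N\,\frac{\|p^\top W\|^2}{p^\top\Gamma_Np}.$$
With (8), this gives $p^\top\Gamma_Np\ge c\rho^{2k-2}$. Discarding terms of size $O(\rho^k)$, we obtain
$$\|p^\top G_N(x+e,\rho\eta)\|\ge c\rho^{k-1}\qquad(p\in\mathcal C,\ \eta\in\mathcal B,\ \|e\|\le\rho^k). \tag{9}$$

*Step 3: solving for the input.* Let $\eta^*$ be the center of $\mathcal B$, and put $v^*=\rho\eta^*$ and $\Theta(\cdot,v)=\Psi_N(\cdot,v^*)^{-1}\circ\Psi_N(\cdot,v)$. For $v\in\rho\mathcal B$ we have $D_x\Theta=I+O(\rho)$ and $D_v\Theta=D_x\Theta\,G_N$. Define
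$$H(\tilde\eta,e')=\Theta(x+e,\ v^*+\rho^{1-k}\tilde\eta)-x-e',\qquad e'\in E^- .$$
Then $H(0)=e$. On a ball of radius $c_2\rho^k$, we have $\|p^\top DH\|\ge c_1$ for every unit $p$. Indeed, if the projection of $p$ on $E^-$ has norm at least $2c_0$, use the derivative in $e'$. Otherwise the normalization of $(D_x\Theta)^\top p$ lies in $\mathcal C$, and (9) applies.

Let $\|e\|<\min\{1,c_1c_2\}\rho^k$. Follow the vector field $-DH^\dagger e$ from $0$ for unit time, where $\dagger$ denotes the pseudoinverse. The path has length at most $\|e\|/c_1$, so it stays in the ball. Along it, $H=(1-t)e$. Its endpoint is a zero of $H$, which provides $v$ and $e'$. ∎

## Appendix C. Proof of Lemma 4

Call an input a *loop* if it steers the linearization $(A,B)$ of $P$ from $0$ to $0$. Let $\chi_P$ be the characteristic polynomial of $A$. For smooth, compactly supported $\psi:\mathbb R\to\mathbb R^m$,
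$$\zeta_\psi=\big(\operatorname{adj}(\partial_tI-A)B\psi,\ \chi_P(\partial_t)\psi\big)$$
is a compactly supported trajectory of the linearization. If $\xi$ or $z$ has dimension zero, the steps concerning it are omitted.

*Step 1: the quadratic displacement.* Take $P=P_0$. Let $P^{[2]}_\xi$ be the $\xi$-component of its quadratic part in the linear coordinates, and put
$$\mathcal Q(\psi)=\int e^{-A_\xi t}P^{[2]}_\xi(\zeta_\psi(t))\,dt .$$
This quadratic map is additive on disjoint supports. Delaying $\psi$ by $t$ multiplies it by $e^{-A_\xi t}$.

Moreover, $\ell^\top\mathcal Q$ takes negative values for every real left eigenvector $\ell$ of $A_\xi$. To see this, note that $\ell$ defines a left eigenvector $p$ of $A_0$ with eigenvalue $\lambda\ge0$. It satisfies $p^\top B_0=0$, because the controllable eigenvalues are stable. Take $s,v$ from (Q) with $s$ non-real, and let $\psi=\phi(t/R)\operatorname{Re}(e^{st}v)$ for a nonzero bump function $\phi$. As $R\to\infty$,
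$$\ell^\top\mathcal Q(\psi)=\tfrac R2\|\phi\|_{L^2}^2|\chi_{P_0}(s)|^2\,\hat\zeta^*Q_p\hat\zeta+O(1)<0 .$$

These properties imply that, for every $t_*$, the values of $\mathcal Q$ on functions supported in $(t_*,\infty)$ are dense. We prove this by induction on the dimension.

Let $\lambda$ be the smallest eigenvalue of $A_\xi$, and $j+1$ the size of its largest Jordan block. Then $t^{-j}e^{\lambda t}e^{-A_\xi t}$ converges as $t\to\infty$ to some $\Pi\ne0$ with $\Pi A_\xi=A_\xi\Pi=\lambda\Pi$. Every nonzero functional on $U=\operatorname{im}\Pi$, composed with $\Pi$, is a left eigenvector. Hence the convex cone generated by the vectors $\Pi\mathcal Q(\psi)$ lies in no half-space of $U$, and so equals $U$.

Each $\Pi\mathcal Q(\psi)$ is a limit of values of $\mathcal Q$ on scaled, delayed copies of $\psi$. By additivity, every element of $U$ can be approximated with arbitrarily late supports. The quotient by $U$ inherits all the properties above. So we approximate a given target modulo $U$ by induction, and correct the $U$-part on a later interval. This proves density.

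Let $e_1,\dots,e_d$ be a basis of the $\xi$-space. Choose $\psi_0,\dots,\psi_d$ with disjoint supports in $((n+1)\tau,\infty)$, with $\mathcal Q(\psi_i)$ close to $e_i$ and $\mathcal Q(\psi_0)$ close to $-\sum_i e_i$. Then the map
$$a\mapsto\mathcal Q\Big(\psi_0+\sum_ia_i\psi_i\Big)=\mathcal Q(\psi_0)+\sum_ia_i^2\mathcal Q(\psi_i) \tag{10}$$
has a zero $a^*$ near $(1,\dots,1)$ at which its derivative is invertible.

*Step 2: a loop with a prescribed beginning.* Let $X^n+b_1X^{n-1}+\dots+b_n$ be the characteristic polynomial of $e^{A\tau}$. For $\bar v\in L^\infty(0,\tau)$, the concatenation of $\bar v,b_1\bar v,\dots,b_n\bar v$ is a loop, by the Cayley–Hamilton theorem. Add $\chi_P(\partial_t)(\psi_0+\sum_i a_i\psi_i)$ to it. The result is a loop $\bar u$ of fixed length that begins with $\bar v$ and depends smoothly on $(P,\bar v,a)$.

For a loop $\bar u$ of length $\bar\tau$, let $\Phi(x,\epsilon)$ be the endpoint from $x$ under $\epsilon\bar u$, in the coordinates of (3). Write $o=(y,\xi)$. The linear part of $\Phi$ is $(L_oo,L_zz)$, where $L_o=\operatorname{diag}(e^{A_y\bar\tau},L_\xi)$, $L_\xi=e^{A_\xi\bar\tau}$ and $L_z=e^{A_z\bar\tau}$. Expand
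$$\Phi_z((o,0),\epsilon)=\sum_{i,j}\epsilon^jh_{ij}(o),\qquad\Phi_\xi(0,\epsilon)=\epsilon^2\mathfrak m+O(\epsilon^3),$$
with $h_{ij}$ homogeneous of degree $i$. Then $h_{01}=0$, and $h_{i0}=0$ for $i\le k$ by (3). At $P=P_0$ and $\bar v=0$, the vector $\mathfrak m$ equals $L_\xi$ times (10).

*Step 3: removing the non-real components.* Suppose that $h_{ij}=0$ for $i+j<l$, where $2\le l\le k$. Replace $\bar u$ by the concatenation of $\alpha_0\bar u,\dots,\alpha_M\bar u$, with $\alpha_0=1$ and all $\alpha_q>0$. This is again a loop that begins with $\bar v$. After $q$ copies, the $o$-component is $L_o^qo$ up to second order in $(o,\epsilon)$, and the $z$-component has order $l$. So the coefficients with $i+j<l$ remain zero, while for $i+j=l$,
$$h_{ij}\mapsto L_z^M\Big(\sum_q\alpha_q^j\mathcal T_i^q\Big)h_{ij},\qquad \mathfrak m\mapsto\Big(\sum_q\alpha_q^2L_\xi^{M-q}\Big)\mathfrak m . \tag{11}$$
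Here $\mathcal T_ih=L_z^{-1}h\circ L_o$ acts on homogeneous maps of degree $i$.

Appending zero input only multiplies $\mathfrak m$ and the coefficients of degree $l$ by invertible matrices. We may therefore first arrange that $\bar\tau\operatorname{Im}\lambda\notin\pi\mathbb Z$ for every non-real eigenvalue $\lambda$ of $A_0$. At $P_0$, the eigenvalues of $\mathcal T_i$ have the form $e^{\bar\tau(\mu-\lambda)}$ with $\mu$ real, so none of them is real.

By Lemma 2(ii), the characteristic polynomial of $\mathcal T_i$, times a fixed power of $1+X$, has positive coefficients for all $P$ near $P_0$. Normalize its constant term to one. For a given $j\ge1$, let $\alpha_q$ be the positive $j$th root of its $q$th coefficient. By the Cayley–Hamilton theorem, (11) sends $h_{ij}$ to zero. Coefficients of degree at most $l$ that were zero remain zero.

After finitely many such operations, $h_{ij}=0$ for all $i+j\le k$. The $\alpha_q$ depend only on $P$, and they do so smoothly. At $P_0$, each matrix multiplying $\mathfrak m$ is invertible, because $L_\xi$ has positive eigenvalues.

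*Step 4: removing $\xi$.* For the final loop, the function
$$\Xi(P,\bar v,\bar y,\epsilon,a)=\epsilon^{-2}\Phi_\xi((\epsilon\bar y,0,0),\epsilon)$$
extends smoothly to $\epsilon=0$, since the numerator has no constant or linear term in $\epsilon$. At $(P_0,0,0,0,a)$ it equals a fixed invertible matrix times (10). The implicit function theorem gives a solution $a$ of $\Xi=0$ near $a^*$, for all $(P,\bar v,\bar y,\epsilon)$ near $(P_0,0,0,0)$.

Given the input $u$ and the initial state $(y,0,0)$ of the lemma, take $\epsilon=C\rho$ with $C$ large, $\bar v=u/\epsilon$ and $\bar y=y/\epsilon$. The input $\epsilon\bar u$ extends $u$ and is $O(\rho)$. It ends at a state with $\xi=0$ and $z=O(\rho^{k+1})$. ∎

## Appendix D. Proof of Lemma 5

Put $\delta'=\|\nu_P(x)\|+\delta+\|x\|^{k+1}$ and $\nu'=\nu_{P'}(x)$, and let both trajectories be defined on $[-1,0]$.

Along the trajectory of $P$, (3) gives $\nu_P=O(\delta')$. Let $Y$ be the vector of monomials of degrees $1,\dots,k$ in its $y$-coordinate. Then
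$$\dot Y=\mathcal AY+O(\delta'),\qquad\nu_{P'}=\mathcal EY+O(\delta')$$
for constant matrices $\mathcal A,\mathcal E$ that depend continuously on the models. The eigenvalues of $\mathcal A$ are sums of eigenvalues of $A_y$.

Along the trajectory of $P'$, (3) gives $\nu_{P'}=e^{A'_\nu t}\nu'+O(\|x\|\|\nu'\|+\delta')$. Comparing the two expressions,
$$e^{A'_\nu t}\nu'=\mathcal Ee^{\mathcal At}Y(0)+O(\|x\|\|\nu'\|+\delta').$$

Let $\chi$ be the characteristic polynomial of $\mathcal A$. Fix a narrow bump function $\phi$ in $(-1,0)$ such that $\int\phi\,e^{A'_\nu t}dt$ is invertible for $P'$ near $P_0$. Integrating against $\chi(-\partial_t)\phi$ removes the term containing $\mathcal A$ and leaves
$$\chi(A'_\nu)\Big(\int\phi\,e^{A'_\nu t}dt\Big)\nu'=O(\|x\|\|\nu'\|+\delta').$$
At $P=P'=P_0$, the roots of $\chi$ are negative real numbers, and $A_\nu$ has no such eigenvalue. The matrix on the left is therefore uniformly invertible nearby. For small $x$, this gives $\|\nu'\|\le C_*\delta'$. ∎

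## Appendix E. Proof of Lemma 6

*Case 1: (Q) fails.* Only (i) is at issue. Let $\lambda,p$ violate (Q). After a linear feedback and a linear change of state, assume that $(A,B)$ is in Kalman form with a Hurwitz controllable block. Take $d=0$ and
$$E(\zeta)=\operatorname{diag}(I,2I)x+\|\zeta\|^2p/\|p\|^2,$$
where the first block is the controllable one. The perturbed state matrix $A'$ satisfies $p^\top A'=\lambda'p^\top$ with $\lambda'=\lambda+2\eta>0$.

For all small $\eta>0$, the matrix $\tilde A=A'-\frac{\lambda'}2I$ has no eigenvalue on the imaginary axis. Moreover, as rational functions of $\omega$,
$$(\mathrm i\omega I-\tilde A)^{-1}B=\big((\tfrac\lambda2+\mathrm i\omega)I-A\big)^{-1}B .$$
Since (Q) fails, Lemma 2(i) applies to $\tilde A$ with $M=Q_p+\eta I$. With the resulting $S$, the function $W=p^\top x+x^\top Sx$ satisfies
$$\dot W-\lambda'W=\zeta^\top M\zeta+2x^\top S(\tilde Ax+Bu)+O(\|\zeta\|^3)\ge0$$
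for small $\zeta$. From $x(0)=\epsilon p$ with small $\epsilon>0$, the function $W$ is positive and grows exponentially as long as $\zeta$ is small. The system is unstabilizable.

*Case 2: (H$_j$) fails.* Let $\lambda,p$ violate (H$_j$), with $p$ real if $\lambda$ is real. Use the coordinates of Lemma 1, and let $E$ be the vector field $\dot\theta=\theta$. Let $\varphi$ be the function linear in $\theta$ whose differential at $0$ is $p^\top$. It involves only coordinates of weight $j+1$.

Choose a real periodic $d$ with $p^\top d(t)=e^{\mathrm it\operatorname{Im}\lambda}$, constant if $\lambda$ is real. This is possible because $\operatorname{Re}p$ and $\operatorname{Im}p$ are independent when $\lambda$ is non-real. Put $d_0=d(0)$ and $x(0)=\epsilon d_0$, so that $\varphi(x(0))=\epsilon+O(\epsilon^2)$.

Let $\theta^{(i)}$ collect the coordinates with $\min\{w_l,j\}=i$, and define
$$N_i=\|u\|+\sum_{l\le i}\|\theta^{(l)}\|^{1/l},\qquad N=N_j .$$
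By Lemma 1, small trajectories of (6) satisfy
$$\dot\theta^{(i)}=A_i\theta^{(i)}+O(N_{i-1}^i+N^{i+1}), \tag{12}$$
$$\dot\varphi=(\lambda+\eta)\varphi+\eta\|u\|^q\big(e^{\mathrm it\operatorname{Im}\lambda}+O(\|x\|)\big)+O(N^{j+1}). \tag{13}$$
The eigenvalues of $A_i$ are among those of $A+\eta I$. In (13), we used that a nonlinear monomial containing a coordinate of weight $j+1$ is $O(N^{j+1})$. For (ii) and (iii), the term with $\|u\|^q$ is absent and we set $q=j+1$. For (iii), also $\eta=0$.

Put $\mathcal J(G)=\int_0^\infty e^{-\mu t}G^q\,dt$. In (i) and (ii), take $\mu=\operatorname{Re}\lambda+\eta>0$. Since $i/q<1$, for all small $\eta>0$ no $A_i$ has an eigenvalue with real part $i\mu/q$. In (iii), choose $\mu\in(-c,0)$ with this same property.

Consider a trajectory with $\|\zeta\|\le h$, or with $\|\zeta\|\le he^{-ct}$ in (iii). Then $\mathcal J(N)<\infty$. The function $e^{-i\mu t/q}\theta^{(i)}$ lies in $L^{q/i}$, and by (12) it solves a forced hyperbolic linear equation. Integrate its stable part forward and its unstable part backward. Young's inequality gives
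$$\mathcal J\big(\|\theta^{(i)}\|^{1/i}\big)\le C\big(\epsilon^{q/j}+\mathcal J(N_{i-1})+(\sup N)\,\mathcal J(N)\big).$$
Induct on $i$, and absorb the last term by taking $h$ small. This yields
$$\mathcal J(N)\le C\big(\epsilon^{q/j}+\mathcal J(\|u\|)\big). \tag{14}$$

In each part, $e^{-(\lambda+\eta)t}\varphi\to0$. Multiply (13) by this exponential and integrate. In (i), taking real parts gives
$$0\ge\frac\epsilon2+\frac\eta2\mathcal J(\|u\|)-C(\sup N)^{j+1-q}\mathcal J(N). \tag{15}$$
Since $j<q<j+1$, this contradicts (14) when $h$ and $\epsilon$ are small. Thus (6) is unstabilizable.

In (ii) and (iii), we obtain instead
$$\epsilon/2\le C\mathcal J(N)\le C\big(\epsilon^{(j+1)/j}+h^{j+1}\big).$$
Because $\epsilon=O(h)$ is small, $\epsilon\le Ch^{j+1}$. ∎

For the variant in Remark 3, replace $d(t)$ by a bounded $d(x)$ with $p^\top d=\varphi/|\varphi|$, and $p^\top d=1$ where $\varphi=0$. Every small solution then satisfies, almost everywhere,
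$$\tfrac{d}{dt}|\varphi|\ge\mu|\varphi|+\tfrac\eta2\|u\|^q-CN^{j+1}.$$
On the set where $\varphi=0$, this follows from $\dot\varphi=0$ almost everywhere. Integration gives (15) again.
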